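# One p-Value for Many Specifications: A Combination Rule That Is Valid under Every Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical studies estimate an effect in many overlapping subgroups and specifications, and the correlations among the estimates are rarely reported. We propose to average the one-sided p-values, weighting each by the reciprocal of the normal density at its t-statistic. For a prespecified family of jointly normal statistics, we prove that this average is a valid p-value at every level below one half, for any number of statistics and any correlation matrix, with no correction factor. No smooth weighting that rises more steeply has this property. The resulting confidence interval is never longer than the longest individual interval. When many specifications differ from an efficient estimator by weakly correlated noise of bounded relative variance, the rule recovers the p-value of that estimator. Under a uniform linearization condition, validity extends asymptotically to growing families of moment estimators. The proof rests on a sharp logistic tail bound for ratios of positive Ornstein–Uhlenbeck supersolutions.

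Keywords: Robustness Checks; Combining p-Values; Unknown Correlation; GMM; Moment Forests

## 1 Introduction

An applied paper seldom rests on one estimate. The researcher changes the controls, the instruments and the subsample, and ends with a table of t-statistics, some significant and some not. The reader must decide what the table shows as a whole. The largest entry overstates the evidence. A Bonferroni correction understates it when the entries are nearly copies of one another. The right adjustment appears to depend on the correlations among the estimates, and the table does not contain them.

Asher, Nekipelov, Novosad, and Ryan (2016) seek a systematic replacement for this practice. Their moment trees search over subgroups in one half of the sample and estimate a moment model on each subgroup in the other half. A forest of such trees, however, returns the problem on a larger scale, since it produces many estimates on overlapping subgroups. Their application lists the covariate cells in which the effect is individually significant, and leaves open what these estimates establish jointly.

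We show that a valid joint conclusion can be drawn from the t-statistics alone. Let $\phi$ be the standard normal density, and let $p_j$ be the one-sided p-value of $t_j$. Consider

$$R=\frac{\sum_j p_j/\phi(t_j)}{\sum_j 1/\phi(t_j)}. \tag{1.1}$$

Suppose the $t_j$ are jointly normal, with nonpositive means and variances at most one. Our main result is that

$$P(R\le\alpha)\le\alpha\qquad\text{for every }\alpha<1/2,$$

whatever their number and correlations. The bound is attained by identical standard normal statistics. For standard normal statistics with positive correlations, the size is also at least $\alpha$ times the harmonic mean of the correlations. The rule therefore gives up little on a table of similar specifications.

Combining dependent tests is an old problem. With the microdata in hand, one can resample the joint distribution, as in White (2000) and Romano and Wolf (2005). Ghosh, Dobriban, and Sarkar (2026) obtain Gaussian tests from a known or estimated covariance matrix. If nothing at all is known about the dependence, averages of p-values must be inflated, by a factor of two for the arithmetic mean and by a logarithmic factor for the harmonic mean (Vovk and Wang (2020)).

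Joint normality with unknown correlation lies between these cases, and the leading rules have only partial guarantees there. The Cauchy combination test of Liu and Xie (2020), inspired by Pillai and Meng (2016), and the harmonic mean p-value of Good (1958) and Wilson (2019) are justified as the level tends to zero. At a fixed level they can overreject; see Ota (2026) on the Cauchy test, and Section 3.3 below. The one-sided Simes (1986) test is valid for nonnegative correlations (Benjamini and Yekutieli (2001)) and can fail otherwise (Hochberg and Rom (1995)). Zhang (2026) proves that the two-sided Simes test is valid for every covariance matrix at levels below a threshold that depends on the number of tests.

The mean of the t-statistics is always valid, because it can be given the standard error of the perfectly correlated case. Cocci and Plagborg-Møller (2025) develop this worst-case approach for moment models. It gains no precision when the correlation is in fact imperfect. Hartung (1999) and Follmann and Proschan (2012) obtain such a gain by estimating the correlation from the spread of the statistics, under the assumption that all correlations are equal. Our rule is valid for every correlation matrix. It is also asymptotically efficient under equal positive correlation, and in a wider class of factor models. We know of no earlier rule with both properties.

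Three restrictions apply to (1.1). It uses signed statistics, so the specifications should be oriented to measure effects in the same direction. The family must be fixed in advance or chosen on independent data, and its insignificant members must be included. The finite-sample statements require joint normality.

We describe the rule in Section 2 and establish its size in Section 3. Section 4 treats moment trees and forests, Section 5 gives extensions, and Section 6 studies power. Section 7 concludes.

## 2 The Combined p-Value

Let $\Phi$ be the normal distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Fix positive weights $w_1,\dots,w_m$ that sum to one. For $t\in\mathbb R^m$ define

$$R(t)=\frac{\sum_j w_j\bar\Phi(t_j)/\phi(t_j)}{\sum_j w_j/\phi(t_j)}. \tag{2.2}$$

The one-sided test rejects when $R\le\alpha$. The two-sided p-value is $2\min(R,1-R)$.

As an example, suppose that four equally weighted specifications give t-statistics of 1.2, 1.8, 2.0 and 2.4. The two-sided Bonferroni and Simes p-values are both 0.066. The mean t-statistic with its worst-case standard error gives 0.064. Our rule gives 0.045.

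The analysis uses the function

$$H(v)=\frac{\Phi(v)}{\phi(v)}=\int_0^\infty e^{sv-s^2/2}\,ds. \tag{2.3}$$

It is positive, increasing and convex. Since $H'=1+vH$, it satisfies

$$H''(v)-vH'(v)=H(v). \tag{2.4}$$

Put $h(t)=\sum_jw_jH(t_j)$. Because $H(v)+H(-v)=1/\phi(v)$,

$$R(t)=\frac{h(-t)}{h(t)+h(-t)}. \tag{2.5}$$

Thus $R$ is strictly decreasing in each coordinate, and $R(-t)=1-R(t)$.

For a single statistic, the one-sided p-value equals the posterior probability of a negative effect under a flat prior; see Casella and Berger (1987). Equations (2.3) and (2.5) show that $R$ is the same posterior probability after the likelihood ratios are averaged over specifications. This interpretation does not by itself imply any control of size.

## 3 Econometric Theory

### 3.1 A tail bound for ratios

Let $X\sim N(0,I_d)$, and let $L=\Delta-x\cdot\nabla$ be the Ornstein–Uhlenbeck operator. Expectations of functions on $\mathbb R^d$ are taken at $X$. We use the integration by parts formula $E[uLg]=-E[\nabla u\cdot\nabla g]$.

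By (2.4), both terms in the denominator of (2.5) will turn out to satisfy $Lh\le h$. The next theorem shows that the log ratio of any two such functions is no more dispersed than a logistic variable.

**THEOREM 1.** *Let $h_1,h_2$ be positive $C^2$ functions on $\mathbb R^d$ with $Lh_i\le h_i$, and let $\ell=\log(h_1/h_2)$. For every smooth nondecreasing $f:\mathbb R\to[0,1]$ with bounded derivative,*

$$\operatorname{Var}f(\ell)\le E f'(\ell). \tag{3.6}$$

*Consequently, if $P(\ell>u)\le\beta$ for some $u\in\mathbb R$ and $\beta\in(0,1)$, then for every $v\ge0$,*

$$P(\ell>u+v)\le\frac{\beta}{\beta+(1-\beta)e^{v}}. \tag{3.7}$$

The proof turns a supersolution into a weighted variance inequality. That device belongs to the $L^2$ approach to the inequality of Brascamp and Lieb (1976); see Helffer and Sjöstrand (1994) and Arnaudon, Bonnefont, and Joulin (2018). The new step is to apply it to a smoothed minimum of $h_1$ and $h_2$. The gradient of $\ell$, over which we have no uniform control, then cancels.

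*Proof:*
Write $g_i=\log h_i$, so that $Lg_i+|\nabla g_i|^2\le1$. Let $F$ be a primitive of $f$, and set $g=g_1-F(\ell)$. With $f$ and $f'$ evaluated at $\ell$,

$$\nabla g=(1-f)\nabla g_1+f\nabla g_2,\qquad Lg=(1-f)Lg_1+fLg_2-f'|\nabla\ell|^2.$$

Since $0\le f\le1$ and the squared norm is convex,

$$Lg+|\nabla g|^2\le1-\kappa,\qquad\text{where }\kappa=f'(\ell)|\nabla\ell|^2\ge0.$$

For a smooth compactly supported function $q$, integration by parts gives

$$E\big[q^2(Lg+|\nabla g|^2)\big]=E\big[-2q\nabla q\cdot\nabla g+q^2|\nabla g|^2\big]\ge-E|\nabla q|^2.$$

Combining the last two displays,

$$E[\kappa q^2]\le Eq^2+E|\nabla q|^2. \tag{3.8}$$

Multiplying by smooth cutoffs and applying Fatou's lemma extends (3.8) to every polynomial $q$.

Now let $p$ be a polynomial. The identity $\partial_iLp=L\partial_ip-\partial_ip$, together with (3.8) for each $q=\partial_ip$, gives

$$E(Lp)^2=\sum_{i=1}^dE\big[(\partial_ip)^2+|\nabla\partial_ip|^2\big]\ge E\big[\kappa|\nabla p|^2\big].$$

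By the Cauchy–Schwarz inequality,

$$E\big[f'(\ell)|\nabla\ell||\nabla p|\big]\le\big(Ef'(\ell)\big)^{1/2}\big(E(Lp)^2\big)^{1/2}<\infty.$$

This integrability and the boundedness of $f$ justify, again by cutoffs, the identity $E[f(\ell)Lp]=-E[f'(\ell)\nabla\ell\cdot\nabla p]$. Hence

$$|E[f(\ell)Lp]|\le\big(Ef'(\ell)\big)^{1/2}\big(E(Lp)^2\big)^{1/2}.$$

Hermite polynomials of degree $k$ are eigenfunctions of $L$ with eigenvalue $-k$. The functions $Lp$ therefore include all mean-zero polynomials, which are dense among mean-zero square-integrable functions. Taking the supremum over $p$ proves (3.6).

Let $G$ be the distribution function of $\ell$. Apply (3.6) to $f(y)=\Phi((y-r)/\epsilon)$, and integrate over $r$ between two continuity points $a<b$ of $G$. As $\epsilon\to0$, dominated convergence gives

$$\int_a^bG(r)(1-G(r))\,dr\le G(b)-G(a).$$

Thus $G'\ge G(1-G)$ almost everywhere. On the interval where $0<G<1$, the nondecreasing function $\log(G/(1-G))$ has derivative at least one almost everywhere. The increments of a nondecreasing function are at least the integrals of its derivative. So either $G(u+v)=1$, or

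$$\frac{G(u+v)}{1-G(u+v)}\ge e^v\,\frac{1-\beta}{\beta}.$$

In both cases (3.7) follows. *Q.E.D.*

### 3.2 The size of the test

**ASSUMPTION 1.** *The vector $t$ is distributed as $N(\mu,\Sigma)$, with $\Sigma_{jj}\le1$ for every $j$. The weights $w_j$ are nonrandom.*

The matrix $\Sigma$ may be singular and may have entries of either sign. Allowing $\Sigma_{jj}<1$ accommodates conservative standard errors.

**THEOREM 2.** *Under Assumption 1, if $\mu_j\le0$ for every $j$, then*

$$P(R(t)\le\alpha)\le\alpha\qquad\text{for every }\alpha\in(0,1/2).$$

*If $\mu=0$, then $P(2\min(R,1-R)\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$. Both bounds are attained when all the $t_j$ equal one standard normal variable.*

*Proof:*
By monotonicity we may take $\mu=0$. Write $t_j=a_j\cdot X$ with $|a_j|\le1$, and define

$$h_\pm(x)=\sum_jw_jH(\pm a_j\cdot x).$$

If $|a|\le1$ and $v=a\cdot x$, convexity of $H$ and (2.4) give

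$$L[H(a\cdot x)]=|a|^2H''(v)-vH'(v)\le H(v).$$

Hence $Lh_\pm\le h_\pm$. The function $\ell=\log(h_+/h_-)$ is odd, so $P(\ell>0)\le1/2$. Theorem 1 yields

$$P(\ell>v)\le\frac1{1+e^v},\qquad v\ge0. \tag{3.9}$$

By continuity of the right side, the same bound holds for $P(\ell\ge v)$ when $v>0$. By (2.5), the event $R\le\alpha$ is the event $\ell\ge\log((1-\alpha)/\alpha)$. This proves the first claim.

The second claim follows by applying the first to $t$ and $-t$. When the statistics coincide, $R=\bar\Phi(t_1)$ is uniform. *Q.E.D.*

A rule could achieve validity merely by being very conservative. The next result limits this for positively correlated statistics.

**THEOREM 3.** *Suppose Assumption 1 holds with $\mu=0$, $\Sigma_{jj}=1$ and $\Sigma_{ij}>0$ for all $i,j$. Let $\bar\rho=(\sum_{i,j}w_iw_j/\Sigma_{ij})^{-1}$. Then*

$$\bar\rho\,\alpha\le P(R(t)\le\alpha)\le\alpha\qquad\text{for every }\alpha\in(0,1/2).$$

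For example, if all correlations are at least 0.8, the nominal 5 percent test has size between 4 and 5 percent, however many specifications there are.

*Proof:*
Keep the preceding notation. Now $|a_j|=1$, so $Lh_\pm=h_\pm$. Put

$$S=h_++h_-,\qquad Q=h_+/S=1-R,\qquad J=S^2\nabla Q=h_-\nabla h_+-h_+\nabla h_-.$$

If $\phi_d$ is the density of $X$, then $\operatorname{div}(J\phi_d)=(h_-Lh_+-h_+Lh_-)\phi_d=0$. By (2.3),

$$J(x)\phi_d(x)=\sum_{i,j}w_iw_j\int_0^\infty\!\!\int_0^\infty(sa_i+s'a_j)\,\phi_d(x-sa_i+s'a_j)\,e^{-ss'\Sigma_{ij}}\,ds\,ds'.$$

Let $b_j=a_1\cdot a_j>0$. The integral of $(a_1\cdot J)\phi_d$ over the hyperplane $a_1\cdot x=u$ is

$$\sum_{i,j}w_iw_j\int_0^\infty\!\!\int_0^\infty(sb_i+s'b_j)\,\phi(u-sb_i+s'b_j)\,e^{-ss'\Sigma_{ij}}\,ds\,ds'=\frac1{\bar\rho}.$$

To evaluate it we used the map $(s,s')\mapsto(sb_i-s'b_j,\,ss')$, a bijection onto $\mathbb R\times(0,\infty)$ with Jacobian $sb_i+s'b_j$. Since $J$ is a positive combination of the $a_j$, we also have $|J|\le a_1\cdot J/\min_jb_j$. Thus $J\phi_d$ is integrable on every slab $|a_1\cdot x|\le r$.

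Let $f$ be a smooth probability density on $[0,1]$, with distribution function $F$. Let $\chi:\mathbb R\to[0,1]$ be smooth, unimodal and compactly supported. Integration by parts, justified by the integrability on slabs, gives

$$E\big[\chi(t_1)f(Q)S^2|\nabla Q|^2\big]=-E\big[\chi'(t_1)F(Q)\,a_1\cdot J\big]\le\frac1{\bar\rho}\int\max(-\chi',0)\le\frac1{\bar\rho}.$$

Letting $\chi\uparrow1$, we obtain $E[f(Q)S^2|\nabla Q|^2]\le1/\bar\rho$.

Along any line parallel to $a_j$, every $t_i$ increases from $-\infty$ to $\infty$, so $Q$ increases from 0 to 1. The measure with density $\phi_d(x)/\phi(a_j\cdot x)$ is Lebesgue measure along these lines times a Gaussian probability measure across them. Therefore

$$E\big[f(Q)\,a_j\cdot\nabla Q/\phi(t_j)\big]=1.$$

Averaging over $j$ gives $E[f(Q)S|\nabla Q|]\ge1$. By Cauchy–Schwarz, $Ef(Q)\ge\bar\rho$. Choose $f$ supported in $[1-\alpha,1]$ with $f\le(1+\epsilon)/\alpha$, and let $\epsilon\to0$. This proves the lower bound. The upper bound is Theorem 2. *Q.E.D.*

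### 3.3 The weights cannot be steeper

The test $R\le\alpha$ has the additive form $\sum_jw_jg(t_j)\ge0$, with $g=(\alpha-\bar\Phi)/\phi$. Many other combination tests share this form. Two nearly identical statistics already constrain $g$.

**THEOREM 4.** *Fix $\alpha\in(0,1/2)$ and let $c=z_\alpha$. Suppose $g(v)$ is measurable, has the sign of $v-c$, and is $C^2$ near $c$ with $g'(c)>0$. Let $t_1,t_2$ be jointly standard normal with correlation $1-2\epsilon^2$. As $\epsilon\to0$,*

$$P\big(g(t_1)+g(t_2)\ge0\big)=\alpha+\frac{\epsilon^2}2\phi(c)\left(\frac{g''(c)}{g'(c)}-c\right)+o(\epsilon^2).$$

*In particular, let $\omega$ be positive and $C^2$. If $\sum_j\omega(t_j)\bar\Phi(t_j)/\sum_j\omega(t_j)$ is a valid p-value at all levels below $1/2$ for all such pairs, then $\omega\phi$ is nonincreasing on $(0,\infty)$.*

*Proof:*
Write $t_{1,2}=U\pm\epsilon D$, with $U\sim N(0,1-\epsilon^2)$ and $D\sim N(0,1)$ independent. For small $|y|$, the function $u\mapsto g(u+y)+g(u-y)$ changes sign exactly once, at a point $u(y)\in[c-|y|,c+|y|]$. Taylor's theorem gives

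$$u(y)=c-\frac{g''(c)}{2g'(c)}y^2+o(y^2).$$

The event $|D|>\epsilon^{-1/2}$ has probability $o(\epsilon^2)$. Off that event, the rejection probability given $D$ is $\bar\Phi(u(\epsilon D)/\sqrt{1-\epsilon^2})$. Expanding and using dominated convergence proves the formula.

The weighted average corresponds to $g=(\alpha-\bar\Phi)\omega$, for which $g''(c)/g'(c)-c=2(\omega'(c)/\omega(c)-c)$. Validity forces $\omega'(c)\le c\,\omega(c)$, which is the condition $(\omega\phi)'(c)\le0$. *Q.E.D.*

The choice $\omega=1/\phi$ meets this constraint with equality at every level. The harmonic mean of one-sided p-values has $\omega=1/\bar\Phi$ and violates it at every level, because $\phi(c)>c\bar\Phi(c)$. The Cauchy combination of one-sided p-values violates the corresponding condition whenever $\pi\phi(c)\cot(\pi\alpha)>c$, as happens at $\alpha=0.05$.

## 4 Validity for Moment Trees and Forests

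We now relax exact normality. Let $W_1,\dots,W_n$ be i.i.d. Specification $j$ consists of a subgroup, a set of moment conditions and a scalar parameter $\theta_j$. It yields an estimate $\hat\theta_j$, a positive standard error $\hat\sigma_j$, and the statistic $t_j=\hat\theta_j/\hat\sigma_j$. The distribution of the data and the number $m$ of specifications may change with $n$. Write $\Lambda=\log(2m)$.

**ASSUMPTION 2.** *The specifications and weights are nonrandom. There are functions $\psi_j$ and numbers $D_n\ge1$ with $E\psi_j(W)=0$, $E\psi_j(W)^2\le1$ and $|\psi_j|\le D_n$, such that $D_n^2\Lambda^3/n\to0$ and*

$$\max_{j\le m}\left|\frac{\hat\theta_j-\theta_j}{\hat\sigma_j}-\frac1{\sqrt n}\sum_{i=1}^n\psi_j(W_i)\right|=o_p(\Lambda^{-1/2}).$$

This is the usual linearization of a GMM estimator, made uniform over specifications. It places no restriction on the correlations among the influence functions.

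For example, consider subgroup means of a bounded outcome whose within-subgroup variances are bounded away from zero. If every subgroup has population share at least $q$, then $D_n^2=O(1/q)$, and Bernstein's inequality bounds the remainder by $O_p(\Lambda/\sqrt{nq})$. The assumption then holds whenever $nq/\Lambda^3\to\infty$.

**THEOREM 5.** *Under Assumption 2, if $\theta_j\le0$ for every $j$, then $\limsup_nP(R(t)\le\alpha)\le\alpha$ for every $\alpha\in(0,1/2)$.*

The proof uses Lindeberg replacement for soft maxima, in the manner of Chatterjee (2006) and Chernozhukov, Chetverikov, and Kato (2013). No anti-concentration bound is needed, because (3.9) holds at every level.

*Proof:*
By monotonicity we may replace $t_j$ with $(\hat\theta_j-\theta_j)/\hat\sigma_j$. Let $V=n^{-1/2}\sum_i\psi(W_i)$, and let $Z$ be a centered normal vector with the same covariance. Choose $B$ with $B/\sqrt\Lambda\to\infty$ slowly enough that $B^3D_n/\sqrt n\to0$ and $B\|t-V\|_\infty=o_p(1)$.

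Define $h_B$ in the same way as $h$, but with the integral (2.3) restricted to $[0,B]$. For $v\in\mathbb R^m$ put

$$\ell(v)=\log\frac{h(v)}{h(-v)},\qquad\ell_B(v)=\log\frac{h_B(v)}{h_B(-v)}.$$

The omitted fraction of $H(v_j)$ is $\Phi(v_j-B)/\Phi(v_j)$. It increases in $v_j$, so it is at most $\Phi(-B/2)/\Phi(B/2)$ when $v_j\le B/2$. Thus $\ell-\ell_B\to0$ uniformly on $\|v\|_\infty\le B/2$.

Bernstein's inequality, the normal tail bound and a union bound place $t$, $V$ and $Z$ in this set with probability tending to one. Moreover $\ell_B$ is $2B$-Lipschitz in the supremum norm. Hence

$$\ell(t)=\ell_B(V)+o_p(1),\qquad\ell(Z)=\ell_B(Z)+o_p(1). \tag{4.10}$$

Let $\pi_j(v)$ be the share of the $j$th term in $h_B(v)$. The derivatives of $\log h_B$ at $v$ in direction $y$ are the cumulants of $sy_j$, when $(j,s)$ is drawn with density proportional to $w_je^{sv_j-s^2/2}$ on $\{1,\dots,m\}\times[0,B]$. Also $\pi_j(v+ry)\le e^{2B\|y\|_\infty}\pi_j(v)$ for $0\le r\le1$. If $f$ has three bounded derivatives, the chain rule and Jensen's inequality therefore give

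$$\left|\frac{d^3}{dr^3}f(\ell_B(v+ry))\right|\le C_fB^3e^{2B\|y\|_\infty}\sum_j\big(\pi_j(v)+\pi_j(-v)\big)|y_j|^3.$$

Replace the summands of $V$ one at a time by independent normal vectors with the same covariance. Expand each time around the sum $v$ of the other terms, which is independent of the summand $y$. The first two orders cancel in expectation.

For either kind of summand, $E[e^{2B\|y\|_\infty}|y_j|^3]\le CD_nn^{-3/2}$. For the original summands this follows from $|\psi_j|\le D_n$ and $E\psi_j^2\le1$. For the normal ones it follows from Cauchy–Schwarz and the bound, valid for $n\ge16$,

$$Ee^{4B\|y\|_\infty}\le\big(2me^{B^2/2}\big)^{4/\sqrt n}=O(1).$$

Summing over the $n$ replacements,

$$|Ef(\ell_B(V))-Ef(\ell_B(Z))|=O(B^3D_n/\sqrt n)\to0.$$

Finally let $u=\log((1-\alpha)/\alpha)$ and $0<\epsilon<u$. Choose $f$ with $\mathbf 1\{x\ge u\}\le f(x)\le\mathbf 1\{x>u-\epsilon\}$. By (3.9) and (4.10),

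$$\limsup_nP(\ell(t)\ge u)\le\frac1{1+e^{u-\epsilon}}.$$

Letting $\epsilon\to0$ completes the proof. *Q.E.D.*

To use the theorem with a moment forest, grow any number of trees on one half of the data, by any algorithm. Choose the weights on that half as well. Then estimate every leaf of every tree on the other half. Conditional on the first half, the specifications are nonrandom. If they satisfy Assumption 2, the combined test has asymptotic level $\alpha$ for the hypothesis that no leaf has a positive effect.

This argument requires a common estimation half. It does not cover a forest in which one tree is grown on observations that another uses for estimation.

## 5 Extensions of the Combination Rule

### 5.1 Confidence intervals

Given estimates $\hat\theta_j$ and standard errors $\sigma_j$, put $t_j(x)=(\hat\theta_j-x)/\sigma_j$. The function $r(x)=R(t(x))$ increases strictly from 0 to 1. For $\alpha\in(0,1)$, the set

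$$I=\{x:\alpha/2<r(x)<1-\alpha/2\}$$

is therefore a nonempty bounded interval.

**THEOREM 6.** *Suppose the $\hat\theta_j$ are jointly normal, with means $\theta_j$ and variances at most the known constants $\sigma_j^2$.*

*(i) With probability at least $1-\alpha$, the interval $I$ meets $[\min_j\theta_j,\max_j\theta_j]$. In particular, if all specifications estimate the same parameter, $I$ covers it with probability at least $1-\alpha$.*

*(ii) For every realization, the length of $I$ is at most $2z_{\alpha/2}\max_j\sigma_j$. If the $\sigma_j$ are equal and the estimates are not all equal, the inequality is strict.*

*Proof:*
If $I$ misses the range in (i), then $r(\max_j\theta_j)\le\alpha/2$ or $1-r(\min_j\theta_j)\le\alpha/2$. By Theorem 2, each event has probability at most $\alpha/2$.

For (ii), fix the data and $x$. Let $(K,Y)$ have density proportional to $w_ke^{yt_k(x)-y^2/2}$ on $\{1,\dots,m\}\times\mathbb R$. Then $Y=t_K(x)+Z$, with $Z$ standard normal and independent of $K$, and $r=P(Y<0)$. Differentiating in $x$,

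$$r'=E\left[\frac{-Y(\mathbf 1\{Y<0\}-r)}{\sigma_K}\right]\ge\frac{E[-Y(\mathbf 1\{Y<0\}-r)]}{\max_j\sigma_j},$$

because the numerator is nonnegative.

The event $\{Y<0\}$ maximizes $E[-Y\mathbf 1_A]$ over events $A$. Comparing it with $A=\{Z<\Phi^{-1}(r)\}$ gives

$$E[-Y(\mathbf 1\{Y<0\}-r)]\ge E[-Y(\mathbf 1_A-r)]=\phi(\Phi^{-1}(r)).$$

The inequality is strict unless all the $t_k(x)$ coincide. Hence $\Phi^{-1}(r(x))$ has slope at least $1/\max_j\sigma_j$, and the slope is strictly larger in the stated case. This function rises by $2z_{\alpha/2}$ across $I$, which proves (ii). *Q.E.D.*

With equally precise estimates of one parameter, the combined interval is thus shorter than the worst-case interval whenever the estimates differ at all. It keeps its coverage for every correlation matrix. Part (ii) parallels a length bound of Kivaranovic and Leeb (2020) for data carving.

### 5.2 How many effects are positive?

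Rejection shows that at least one specification has a positive effect. The partial conjunction construction of Benjamini and Heller (2008) strengthens this conclusion. Let $R_k$ be the equally weighted rule applied to the $m-k+1$ smallest statistics. Let $\hat k$ be the largest $k$ with $R_1,\dots,R_k\le\alpha$, and zero if there is none.

**COROLLARY 1.** *Under Assumption 1 and for $\alpha<1/2$, with probability at least $1-\alpha$ at least $\hat k$ of the $\mu_j$ are positive.*

*Proof:*
Let $k_0$ be the number of positive means. There is nothing to prove if $k_0=m$. Otherwise $\hat k>k_0$ implies $R_{k_0+1}\le\alpha$. By symmetry and monotonicity, the rule applied to the $m-k_0$ statistics with nonpositive means is then also at most $\alpha$. Theorem 2 bounds the probability of this event. *Q.E.D.*

### 5.3 The votes of a forest

Theorem 1 also applies to searches that use no holdout sample. We state this result in the Gaussian limit experiment.

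Let $X\sim N(0,I_d)$ represent the normalized sample moments, under the null hypothesis that all of them have mean zero. A random subsample containing a fraction $r^2$ of the data has normalized moments $rX+\sqrt{1-r^2}\,Z$, with $Z$ an independent copy of $X$. A tree examines these moments and returns a verdict in $\{-1,0,1\}$, meaning a negative effect, no finding, or a positive effect.

Draw $r$ uniformly on $[0,1]$ for each tree, and let $\delta$ be the verdict function. The vote shares of the infinite forest are

$$N_\pm(x)=\int_0^1P\big(\delta(rx+\sqrt{1-r^2}\,Z)=\pm1\big)\,dr.$$

**THEOREM 7.** *Let $\delta:\mathbb R^d\to\{-1,0,1\}$ be measurable, odd and not almost everywhere zero. For $X\sim N(0,I_d)$ and every $\alpha\in(0,1/2)$,*

$$P\left(\frac{N_-(X)}{N_+(X)+N_-(X)}\le\alpha\right)\le\alpha.$$

*Proof:*
Let $u_r(x)$ be the integrand defining $N_+$. For $r<1$ it is positive and smooth, and Mehler's formula gives $Lu_r=-r\,\partial_ru_r$. For $b<1$ set $N^b=\int_0^bu_r\,dr$. Integration by parts in $r$ gives

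$$LN^b=N^b-bu_b\le N^b.$$

Apply Theorem 1 to $N^b(x)$ and $N^b(-x)$, whose log ratio is odd. As in Theorem 2, the claimed bound holds for these two functions.

As $b\uparrow1$, they converge pointwise to $N_+(x)$ and $N_+(-x)=N_-(x)$. Fatou's lemma gives the bound for the event that the limiting ratio is strictly below $\alpha'$, for each $\alpha'<1/2$. Let $\alpha'\downarrow\alpha$. *Q.E.D.*

Among the trees that report an effect, the share reporting a negative one is therefore a valid one-sided p-value. The search may be greedy and unstable. It need only treat the two signs symmetrically and apply the same rule to normalized moments at every subsample size.

## 6 Power

We study two cases. In the first, all specifications carry the same signal. In the second, the signal may be confined to one of them.

### 6.1 A common effect

Suppose each specification estimates the same parameter. In the normal limit, each estimator is an efficient estimator plus independent noise (Hausman (1978)). Let $T$ be the efficient t-statistic, and let $\lambda_j$ be the ratio of the efficient standard error to the $j$th one. Then

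$$t_j=\lambda_jT+\sqrt{1-\lambda_j^2}\,\varepsilon_j. \tag{6.11}$$

The researcher observes neither $T$ nor the $\lambda_j$.

**THEOREM 8.** *Consider a sequence of models (6.11) with $m\to\infty$. Suppose $T\sim N(\tau,1)$ for a fixed $\tau$, and the $\varepsilon_j$ are jointly standard normal and independent of $T$. Suppose also that $\lambda_0\le\lambda_j\le1$ for a fixed $\lambda_0>0$, and that*

$$\sum_{i,j}w_iw_j|\operatorname{Corr}(\varepsilon_i,\varepsilon_j)|\to0.$$

*Then $R(t)-\bar\Phi(T)\to0$ in probability.*

*Proof:*
Condition on $T$. By (2.3),

$$E[H(\pm t_j)\mid T]=\int_0^\infty e^{\pm s\lambda_jT-s^2\lambda_j^2/2}\,ds=\frac{H(\pm T)}{\lambda_j}.$$

Choose $p>1$ with $p(1-\lambda_0^2)<1$. Since $H\le1/\phi$, the conditional $p$th moments of $H(\pm t_j)$ are bounded uniformly in $j$ and $m$. These variables are therefore uniformly integrable.

Gebelein's (1941) inequality states that square-integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. So after truncating $H$ at any fixed level, the conditional variance of $\sum_jw_jH(\pm t_j)$ tends to zero. Uniform integrability removes the truncation, and

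$$h(\pm t)-H(\pm T)\sum_j\frac{w_j}{\lambda_j}\to0$$

in conditional probability. The common factor $\sum_jw_j/\lambda_j$ lies in $[1,1/\lambda_0]$ and cancels in (2.5). Integrating over $T$ completes the proof. *Q.E.D.*

The test $\bar\Phi(T)\le\alpha$ is uniformly most powerful for $\tau\le0$, even for a researcher who observes $T$ and knows every correlation. Our rule attains its power in the limit, and the lack of a correlation matrix costs nothing. Equal correlation $\rho>0$ is the special case $\lambda_j=\sqrt\rho$ with independent noise. The Gaussian limit of estimating one parameter on many random halves is the case $\lambda_j^2=1/2$, where the rule returns the full-sample p-value.

### 6.2 An effect in few specifications

**THEOREM 9.** *Suppose Assumption 1 holds with equal weights, $m\ge2$, unit variances and $\mu_j\ge0$ for every $j$. Fix $\alpha\in(0,1/2)$, and let*

$$b=\sqrt{2\log m},\qquad c_m=\sqrt{2\log\big(mb(b+1)/\alpha\big)}.$$

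*Then, for every correlation matrix,*

$$P(R(t)\le\alpha)\ge P\Big(\max_jt_j\ge c_m\Big)-\frac2b.$$

*Proof:*
Put $Z_j=t_j-\mu_j$. Keeping one term in the denominator of (2.2), and using $\mu_j\ge0$, gives

$$R(t)\le\phi\Big(\max_jt_j\Big)\sum_jH(-Z_j).$$

We have $P(\min_jZ_j<-b)\le m\phi(b)/b\le1/b$. Also

$$E\big[H(-Z_j)\mathbf 1\{Z_j\ge-b\}\big]=\int_{-b}^\infty\bar\Phi(v)\,dv\le b+1.$$

By Markov's inequality, $\sum_jH(-Z_j)\le mb(b+1)$ outside an event of probability at most $2/b$. Off that event, $\max_jt_j\ge c_m$ implies $R\le\alpha$. *Q.E.D.*

The Bonferroni critical value is $z_{\alpha/m}$, and $c_m-z_{\alpha/m}\to0$ as $m\to\infty$. The rule that is efficient for a common effect thus also detects an isolated effect at asymptotically the Bonferroni threshold. This convergence is slow. For a modest number of independent statistics with a single signal, Bonferroni can be more powerful. Large effects of opposite signs can also offset one another in $R$.

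## 7 Conclusion

We have shown that one weighted average of one-sided p-values is valid under every Gaussian correlation, at every level below one half and for any number of prespecified tests. Its weights are the steepest smooth weights that validity allows. It can be computed from a complete table of t-statistics, and under uniform linearization it applies to the overlapping leaves of a moment forest with a common estimation sample.

Two questions remain open. Our argument locates the median of the log ratio by symmetry, so it does not cover unsigned statistics such as tests of overidentifying restrictions. It would also be useful to have a finite-sample version for Student statistics with few degrees of freedom.
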